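\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Does the Analysis of Stochastic Gradient Descent\\ Need Co-coercivity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Nguyen, Phan, Kalagnanam and Scheinberg showed that stochastic gradient descent (SGD) with a fixed step size, run on smooth convex losses with a strongly convex mean, converges linearly to a neighborhood of the minimizer. The size of the neighborhood is set by the stochastic gradients at the minimizer. We give a simpler proof, whose core is a four-line computation. It evaluates the sampled loss at the minimizer shifted by the current step, and it needs neither co-coercivity nor a separate bound on the second moment of the stochastic gradient. It covers the whole range of step sizes, improves both constants of the theorem, and settles the convex case at the same time.
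\end{abstract}

\section{Introduction and Motivation}

This note concerns the stochastic optimization problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\ \bigl\{F(w)=\E[f(w;\xi)]\bigr\}.
\end{equation}
Here $F$ is an empirical risk if the random variable $\xi$ is uniform on a training set, and an expected risk if $\xi$ follows the data distribution.

The standard method for \eqref{eq:problem} is SGD \cite{RM}. When the losses are convex and $L$-smooth, its error can be bounded using only the noise at a minimizer $w_*$. Moulines and Bach \cite{MB} proved a bound of this type for strongly convex $F$. Needell, Srebro and Ward \cite{NSW} reached all step sizes $\eta<1/L$ by using co-coercivity of the gradient. Nguyen et al.\ \cite{source} used the same tool to obtain a minibatch bound in terms of the probability that the stochastic gradient at $w_*$ is small. This is their Theorem~1, which we call the main theorem; they also gave convex and nonconvex companions. The proof that has since become standard \cite{Gower,Handbook} uses an inequality of Johnson and Zhang \cite{JZ} in place of co-coercivity, and covers $\eta\le 1/(2L)$. The recent sharp analysis of Cortild et al.\ \cite{CKPG} and the regret bounds of Gao, He and Udell \cite{GHU} also start from inequalities of the co-coercivity family.

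These proofs share a plan. Let $\phi$ be the sampled loss, $g=\nabla\phi(w)$ and $h=\nabla\phi(w_*)$. Expanding $\|w-\eta g-w_*\|^2$ produces the positive term $\eta^2\|g\|^2$. To control it, one proves a lemma about $\|g-h\|^2$ and then passes from $g-h$ to $g$. Both steps can be omitted.

\medskip
\noindent\textbf{Main observation.} \emph{Moving the iterate by $-\eta g$ changes its distance to $w_*$ exactly as moving $w_*$ by $+\eta g$ would. With $z=w_*+\eta g$,}
\[
\|w-\eta g-w_*\|^2-\|w-w_*\|^2=2\eta\,g^\top(z-w)-\|z-w_*\|^2 .
\]
\emph{The quadratic term is now negative. Convexity bounds the inner product by $\phi(z)-\phi(w)$, and the negative term pays for replacing $\phi(z)$ by $\phi(w_*)$.}

\medskip
This has the following consequences.
\begin{itemize}
\item The main theorem of \cite{source} follows from the definition of convexity, Taylor's bound and one completed square. The contraction factor improves from $1-\mu\eta(1-\eta L)$ to $1-\mu\eta$, and the noise term is halved.
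\item One recursion yields Theorems 1 and 2 and Corollaries 1 and 2 of \cite{source}. In that paper, Corollary~1 needs its own argument and a further lemma.
\end{itemize}

The contribution is the proof, and its ingredients have precedents. Comparing a tangent plane and an upper parabola at a third point is the classical way to prove co-coercivity itself \cite[Theorem 2.1.5]{Nesterov}. Goujaud, Taylor and Dieuleveut \cite[Theorems 2.1 and 2.6]{GTD} combine these two bounds to obtain the noiseless version ($h=0$, $\eta=1/L$) of our one-step inequality; theirs is the closest argument known to us. Absorbing noise by a completed square, at the price of a factor $1/(1-\eta L)$, is familiar from Lan \cite{Lan}. The resulting recursion in expectation is an instance of the Lyapunov inequalities in \cite[Theorem 3.3]{CKPG}. What we have not seen elsewhere is the choice of $w_*+\eta g$ as the third point, which gives the noisy recursion with no intermediate lemma on gradients.

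Section~\ref{sec:results} states the results, Section~\ref{sec:compare} compares the proof with earlier ones, and Section~\ref{sec:end} concludes. The Appendix contains the proofs, which rely on none of the cited results.

\section{Convergence Analyses of Fixed-Step SGD}\label{sec:results}

We keep the setting of \cite{source}: the losses are differentiable, $F$ is finite, and $\E[\nabla f(w;\xi)]=\nabla F(w)$.

\begin{defn}
A differentiable $\phi:\R^d\to\R$ is called $L$-smooth when $\|\nabla\phi(w)-\nabla\phi(u)\|\le L\|w-u\|$ for all $w,u$. For $\mu>0$, it is called $\mu$-strongly convex when
\[
\phi(w)\ge\phi(u)+\nabla\phi(u)^\top(w-u)+\tfrac{\mu}{2}\|w-u\|^2\qquad\text{for all } w,u .
\]
Convexity is the same inequality with $\mu=0$.
\end{defn}

\begin{algorithm}[h]
\caption{Minibatch SGD with a fixed step size}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a point $w_0$, a step size $\eta>0$ and a batch size $b$.
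\FOR{$t=0,1,2,\dots$}
\STATE Draw independent copies $\xi_{t,1},\dots,\xi_{t,b}$ of $\xi$, independently of the past.
\STATE Put $\phi_t=\frac1b\sum_{i=1}^b f(\,\cdot\,;\xi_{t,i})$ and $w_{t+1}=w_t-\eta\nabla\phi_t(w_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout, $w_t$ denotes the iterates of Algorithm~\ref{alg}. The function $\phi_t$ has mean $F$ and is independent of $w_t$. It is convex and $L$-smooth whenever all the losses are.

\begin{defn}[\cite{source}]\label{def:p}
For a stationary point $w_*$ of $F$ and $\epsilon>0$, put $g_*=\nabla\phi_0(w_*)$ and
\[
p_\epsilon=\mathbb{P}\{\|g_*\|^2\le\epsilon\},\qquad
M_\epsilon=\E\bigl[\|g_*\|^2\bigm|\|g_*\|^2>\epsilon\bigr],
\]
with $M_\epsilon=0$ if $p_\epsilon=1$.
\end{defn}

We assume $M_\epsilon<\infty$, since otherwise the bounds below are trivial. Splitting the expectation according to whether $\|g_*\|^2\le\epsilon$ gives
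\begin{equation}\label{eq:V}
\sigma^2:=\E\|g_*\|^2\ \le\ V_\epsilon:=p_\epsilon\epsilon+(1-p_\epsilon)M_\epsilon .
\end{equation}

\subsection{Convex objectives}

We begin with the main theorem, in a stronger form.

\begin{thm}\label{thm:strong}
Let every $f(\,\cdot\,;\xi)$ be convex and $L$-smooth, and let $F$ be $\mu$-strongly convex with minimizer $w_*$. If $\eta<1/L$, then for all $\epsilon>0$ and $t\ge0$,
\begin{align}
\E\|w_t-w_*\|^2
&\le(1-\mu\eta)^t\|w_0-w_*\|^2+\frac{\eta\,\sigma^2}{\mu(1-\eta L)}\label{eq:ours}\\
&\le\bigl(1-\mu\eta(1-\eta L)\bigr)^t\|w_0-w_*\|^2+\frac{2\eta\,V_\epsilon}{\mu(1-\eta L)} .\label{eq:theirs}
\end{align}
\end{thm}

The bound \eqref{eq:theirs} is exactly \cite[Theorem 1]{source}. That statement formally admits $\eta=1/L$ as well, but there its right side is infinite, because $V_\epsilon\ge\epsilon>0$. The bound \eqref{eq:ours} also contains \cite[Corollary 1]{source}, which reads as follows.

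\begin{cor}\label{cor:strong}
In Theorem~\ref{thm:strong}, let $\eta\le1/(2L)$ and $1-p_\epsilon\le\epsilon$. Then
\[
\E\|w_t-w_*\|^2\le(1-\mu\eta)^t\|w_0-w_*\|^2+\frac{2\eta}{\mu}(1+M_\epsilon)\epsilon .
\]
This is at most $\frac{4\eta}{\mu}(1+M_\epsilon)\epsilon$ once $t\ge\frac1{\mu\eta}\log\frac{\mu\|w_0-w_*\|^2}{2\eta(1+M_\epsilon)\epsilon}$.
\end{cor}

Without strong convexity, the same recursion bounds the average optimality gap.

\begin{thm}\label{thm:convex}
Let every $f(\,\cdot\,;\xi)$ be convex and $L$-smooth, and let $w_*$ be any minimizer of $F$. If $\eta<1/L$, then for all $\epsilon>0$ and $t\ge0$,
\[
\frac1{t+1}\sum_{k=0}^t\E[F(w_k)-F(w_*)]\le\frac{\|w_0-w_*\|^2}{2\eta(t+1)}+\frac{\eta\,V_\epsilon}{2(1-\eta L)} .
\]
\end{thm}

In \cite[Theorem 2]{source}, the first denominator is $2\eta(1-\eta L)t$ and the second term is twice as large. A first term slightly better than ours is obtained in \cite[Theorem 4.1]{CKPG} by a longer argument.

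\begin{cor}\label{cor:convex}
In Theorem~\ref{thm:convex}, let $\eta\le1/(2L)$ and $1-p_\epsilon\le\epsilon$. Then
\[
\frac1{t+1}\sum_{k=0}^t\E[F(w_k)-F(w_*)]\le\frac{\|w_0-w_*\|^2}{2\eta(t+1)}+\eta(1+M_\epsilon)\epsilon .
\]
This is at most $2\eta(1+M_\epsilon)\epsilon$ once $t\ge\frac{\|w_0-w_*\|^2}{2\eta^2(1+M_\epsilon)\epsilon}$.
\end{cor}

\subsection{Nonconvex objectives}

The nonconvex companion in \cite{source} assumes the required control of gradient differences, so there is no lemma to remove. We include it for completeness, with essentially its original proof, and claim no simplification of it. For fixed points $w,u$, write
\[
S(w)=\E\|\nabla\phi_0(w)\|^2,\qquad D(w,u)=\E\|\nabla\phi_0(w)-\nabla\phi_0(u)\|^2 .
\]

\begin{ass}[\cite{source}]\label{ass}
For some $N>0$, every realization $w_0,\dots,w_t$ of any length admits a stationary point $w_*$ of $F$ with
\[
\sum_{k=0}^tD(w_k,w_*)\le N\sum_{k=0}^t\|\nabla F(w_k)\|^2 .
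\]
\end{ass}

The point $w_*$ may depend on the realization, and it is held fixed in the expectation defining $D$. In this subsection, $p_\epsilon$ is the infimum and $M_\epsilon$ the supremum of the quantities in Definition~\ref{def:p} over all such points.

\begin{thm}[{\cite[Theorem 3]{source}}]\label{thm:nonconvex}
Let $F$ be $L$-smooth and bounded below by $F^*$. Under Assumption~\ref{ass}, if $\eta<1/(LN)$, then for all $\epsilon>0$ and $t\ge0$,
\[
\frac1{t+1}\sum_{k=0}^t\E\|\nabla F(w_k)\|^2\le\frac{F(w_0)-F^*}{\eta(1-L\eta N)(t+1)}+\frac{L\eta\,[\epsilon+(1-p_\epsilon)M_\epsilon]}{1-L\eta N}.
\]
\end{thm}

\begin{cor}\label{cor:nonconvex}
In Theorem~\ref{thm:nonconvex}, let $\eta\le1/(2LN)$ and $1-p_\epsilon\le\epsilon$. Then
\[
\frac1{t+1}\sum_{k=0}^t\E\|\nabla F(w_k)\|^2\le\frac{2[F(w_0)-F^*]}{\eta(t+1)}+2L\eta(1+M_\epsilon)\epsilon .
\]
This is at most $4L\eta(1+M_\epsilon)\epsilon$ once $t\ge\frac{F(w_0)-F^*}{L\eta^2(1+M_\epsilon)\epsilon}$.
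\end{cor}

\section{Comparison with Earlier Proofs}\label{sec:compare}

This section explains in what sense the proof is simpler. The Appendix does not depend on it.

\subsection{Steps that are removed}

Let $\phi$ be convex and $L$-smooth, with $g=\nabla\phi(w)$ and $h=\nabla\phi(u)$. Earlier proofs use one or both of
\begin{align}
\|g-h\|^2&\le2L\,[\phi(u)-\phi(w)-g^\top(u-w)],\label{eq:A}\\
\|g-h\|^2&\le2L\,[\phi(w)-\phi(u)-h^\top(w-u)].\label{eq:B}
\end{align}
Their sum is the co-coercivity inequality $\|g-h\|^2\le L(g-h)^\top(w-u)$. Proving either one takes two bounds on $\phi$, a tangent plane and an upper parabola, followed by the minimization of a quadratic. The SGD analysis then needs a further quadratic estimate, $\|g\|^2\le2\|g-h\|^2+2\|h\|^2$. Table~\ref{tab} counts these steps with the lemmas unfolded.

\begin{table}[h]
\centering\small
\caption{Ingredients of the proofs in the strongly convex case. Each proof also expands a squared distance, uses strong convexity of $F$ once, and sums a geometric series.}\label{tab}
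\medskip
\begin{tabular}{lcccc}
\toprule
Proof & Gradient lemmas & Bounds on $\phi$ & Quadratic estimates & Step sizes\\
\midrule
\cite[Thm.~2.1]{NSW}, \cite[Thm.~1]{source} & \eqref{eq:A} and \eqref{eq:B} & 4 & 3 & $\eta<1/L$\\
\cite[Thm.~3.1]{Gower}, \cite[Thm.~5.8]{Handbook} & \eqref{eq:B} & 2 & 2 & $\eta\le1/(2L)$\\
This note & none & 2 & 1 & $\eta<1/L$\\
\bottomrule
\end{tabular}
\end{table}

A Young inequality with a weight tuned to $\eta L$ would extend the second row to $\eta<1/L$, and would also derive our Lemma~\ref{lem:step} from \eqref{eq:A}. Both variants keep the gradient lemma and both quadratic estimates. Our entire one-step analysis takes the same three inequalities as the proof of \eqref{eq:A} alone.

Co-coercivity is not hidden in the argument. The proof of Lemma~\ref{lem:step} uses only a supporting plane at $w$ and an upper parabola at $u$, and these do not imply it. For instance, $\phi(w)=\max\{0,w-\frac12\}$ lies below $w^2/2$, so the proof applies with $u=h=0$ and $L=1$. Yet at $w=\frac34$, where $g=1$, both co-coercivity and \eqref{eq:B} fail.

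\subsection{Strength that is retained}

Lemma~\ref{lem:step} is exact for each $\eta<1/L$: equality holds for $\phi(w)=\frac L2w^2+hw$, $u=0$ and $w=\eta h/(1-\eta L)$.

The lemma also recovers \cite[Theorem 2.1]{NSW}, which is \eqref{eq:ours} with the contraction factor $1-2\mu\eta(1-\eta L)$. For $\eta\ge1/(2L)$, our factor $1-\mu\eta$ is already at most this. For $\eta<1/(2L)$, apply the lemma with step size $1/(2L)$ and $u=w_*$. With $x=w-w_*$, it reads
\[
\|g\|^2\le4L\,[g^\top x-\phi(w)+\phi(w_*)]+2\|h\|^2 .
\]
Strong convexity gives $\nabla F(w)^\top x\ge\mu\|x\|^2$ and $F(w)-F(w_*)\ge\frac\mu2\|x\|^2$. Averaging over the batch therefore yields their recursion:
\begin{align*}
\E\|x-\eta g\|^2&\le\|x\|^2-2\eta(1-2\eta L)\nabla F(w)^\top x-4\eta^2L\,[F(w)-F(w_*)]+2\eta^2\sigma^2\\
&\le\bigl(1-2\mu\eta(1-\eta L)\bigr)\|x\|^2+2\eta^2\sigma^2 .
\end{align*}

\section{Conclusions}\label{sec:end}

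The convex and strongly convex results of \cite{source} all follow from one evaluation of the sampled loss at $w_*+\eta g$. The argument never compares two gradients. It also shows which parts of the hypotheses drive the estimate: smoothness supplies an upper parabola for each loss at $w_*$, and strong convexity supplies a lower parabola for $F$ at the same point.

\clearpage
\section*{Appendix}

\section*{Useful Lemmas}

The first lemma is the usual Taylor bound.

\begin{lem}\label{lem:taylor}
If $\phi$ is $L$-smooth, then $|\phi(u+v)-\phi(u)-\nabla\phi(u)^\top v|\le\frac L2\|v\|^2$ for all $u,v$.
\end{lem}

\begin{proof}
The left side equals $\bigl|\int_0^1(\nabla\phi(u+sv)-\nabla\phi(u))^\top v\,ds\bigr|$, which is at most $\int_0^1Ls\|v\|^2\,ds$.
\end{proof}

\begin{lem}\label{lem:step}
Let $\phi$ be convex and $L$-smooth, and let $0<\eta<1/L$. For any $w,u$, with $g=\nabla\phi(w)$ and $h=\nabla\phi(u)$,
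\[
\|w-\eta g-u\|^2-\|w-u\|^2\le2\eta\,[\phi(u)-\phi(w)]+\frac{\eta^2\|h\|^2}{1-\eta L}.
\]
\end{lem}

\begin{proof}
Put $v=\eta g$. Then
\begin{align*}
\|w-v-u\|^2-\|w-u\|^2
&=2\eta\,g^\top(u+v-w)-\|v\|^2\\
&\le2\eta\,[\phi(u+v)-\phi(w)]-\|v\|^2\\
&\le2\eta\,[\phi(u)-\phi(w)]+2\eta\,h^\top v-(1-\eta L)\|v\|^2\\
&\le2\eta\,[\phi(u)-\phi(w)]+\frac{\eta^2\|h\|^2}{1-\eta L}.
\end{align*}
The three inequalities are convexity, Lemma~\ref{lem:taylor}, and $\|\eta h-(1-\eta L)v\|^2\ge0$.
\end{proof}

\section*{Proof of Theorem \ref{thm:strong}}

Let $r_t=\E\|w_t-w_*\|^2$. Apply Lemma~\ref{lem:step} with $(\phi,w,u)=(\phi_t,w_t,w_*)$ and take expectations.\footnote{All terms are integrable. Smoothness gives $\|w_{t+1}-w_*\|\le(1+\eta L)\|w_t-w_*\|+\eta\|\nabla\phi_t(w_*)\|$, so $r_t<\infty$ by induction. Lemma~\ref{lem:taylor} then shows that $\phi_t(w_t)-\phi_t(w_*)$ is integrable.} Since $\phi_t$ has mean $F$ and is independent of $w_t$,
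\begin{equation}\label{eq:rec}
r_{t+1}\le r_t-2\eta\,\E[F(w_t)-F(w_*)]+\frac{\eta^2\sigma^2}{1-\eta L}.
\end{equation}
Strong convexity gives $F(w_t)-F(w_*)\ge\frac\mu2\|w_t-w_*\|^2$, so
\[
r_{t+1}\le(1-\mu\eta)\,r_t+\frac{\eta^2\sigma^2}{1-\eta L}.
\]
As $F$ is $L$-smooth, we have $\mu\le L$ and hence $0<\mu\eta<1$. Iterating and using $\sum_{j\ge0}(1-\mu\eta)^j=1/(\mu\eta)$ proves \eqref{eq:ours}. The bound \eqref{eq:theirs} follows from $1-\mu\eta\le1-\mu\eta(1-\eta L)$ and \eqref{eq:V}. \qed

\section*{Proof of Theorem \ref{thm:convex}}

The derivation of \eqref{eq:rec} did not use strong convexity. Sum it over the iterations $0,\dots,t$, use $r_{t+1}\ge0$ and $\sigma^2\le V_\epsilon$, and divide by $2\eta(t+1)$. \qed

\section*{Proof of Theorem \ref{thm:nonconvex}}

Put $U=\epsilon+(1-p_\epsilon)M_\epsilon$. By \eqref{eq:V}, each point $w_*$ in Assumption~\ref{ass} satisfies $S(w_*)\le U$. Since $S(w)\le2D(w,u)+2S(u)$ for all $w,u$, every realization satisfies
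\begin{equation}\label{eq:S}
\sum_{k=0}^tS(w_k)\le2N\sum_{k=0}^t\|\nabla F(w_k)\|^2+2(t+1)U .
\end{equation}
This inequality no longer involves $w_*$. Because $\nabla F$ is Lipschitz, it also shows by induction that each $w_k$ is square integrable, so the expectations below are finite. Lemma~\ref{lem:taylor}, applied to $F$, gives
\[
\E F(w_{k+1})\le\E F(w_k)-\eta\,\E\|\nabla F(w_k)\|^2+\tfrac{L\eta^2}{2}\,\E S(w_k).
\]
Sum over $k=0,\dots,t$, and use \eqref{eq:S} and $F\ge F^*$ to get
\[
\eta(1-L\eta N)\sum_{k=0}^t\E\|\nabla F(w_k)\|^2\le F(w_0)-F^*+L\eta^2(t+1)U .
\]
Dividing by $\eta(1-L\eta N)(t+1)$ finishes the proof. \qed

\section*{Proofs of Corollaries \ref{cor:strong}, \ref{cor:convex} and \ref{cor:nonconvex}}

If $1-p_\epsilon\le\epsilon$, then $\sigma^2$, $V_\epsilon$ and $U$ are at most $(1+M_\epsilon)\epsilon$. The step size conditions give $1-\eta L\ge\frac12$ in the first two corollaries and $1-L\eta N\ge\frac12$ in the third. Substituting into \eqref{eq:ours}, Theorem~\ref{thm:convex} and Theorem~\ref{thm:nonconvex} gives the displayed bounds. In each case, the stated threshold on $t$ makes the first term at most the second; for Corollary~\ref{cor:strong} this uses $(1-\mu\eta)^t\le e^{-\mu\eta t}$. \qed

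\end{document}
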